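# Online Content Caching and Recommendation with Age of Information: The Limits of Spare Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation lets a cache answer a request with a related content, and age of information (AoI) limits how long a cached copy remains useful. We study this system when future demand is unknown. An online cache of capacity $\beta S$ is compared with an optimal offline cache of capacity $S$. Contents have unit size and at most $R$ related contents, costs are monotone in AoI, and the backhaul can refill the cache in one time slot. Let $r$ be the ratio of miss cost to hit cost, and let $\tau=1+\lfloor A/(W+1)\rfloor$, where $A$ is the AoI limit and $W$ the lookahead.

First, for fixed $R\ge1$ and $\beta>1$, we obtain a deterministic competitive ratio of $O(\min\{r,\tau,S^{R-1}\})$. Second, for every $R\ge3$ and $\gamma>0$, we prove a deterministic lower bound of $\Omega(\min\{r,\tau,S^{R-1-\gamma}\})$ when $\beta-1$ is a sufficiently small constant. Third, for any constant $\beta$, this lower bound holds with exponent $\Omega(R/\beta^4)$ once $R$ exceeds a constant multiple of $\beta^2$. Fourth, if hits are free and $R$ is a sufficiently large power of $\log S$, randomized algorithms have ratio $\Omega(\min\{\tau,S^{1-\gamma}\})$ for any constant $\beta$. The deterministic lower bounds rest on a construction, for every $\ell\ge3$, of $\ell$-uniform hypergraphs on $n$ vertices that consist of $n^{\ell-1-\gamma}$ induced matchings of linear size.

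**Index Terms.** Age of information, caching, content recommendation, competitive analysis, induced matchings.

## 1 Introduction

An edge cache saves backhaul traffic only if it holds something that the user will accept. Recommendation makes this more likely, since a related content may replace the requested one [2]. Aging, measured by the age of information (AoI) [3], makes it less likely. Ahani and Yuan [1] combined the two effects in the cache optimization problem with recommendation and AoI (COPRA). Their schedules are computed from the demand of the entire time horizon.

An operator does not know that demand. In classical caching, the remedy is a little more storage: a cache of capacity $(1+\varepsilon)S$ stays within a factor $O(1/\varepsilon)$ of a clairvoyant cache of capacity $S$ [4]. We ask whether this remedy survives recommendation. It does when every content has at most one related content. It fails, by a polynomial factor, when contents have three.

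We consider unit-size contents, costs that are monotone in AoI, and a backhaul that can refill the cache in one slot. The notation is that of the abstract, and is defined formally in Section 3. Our contributions are as follows.

- For every $\ell\ge3$ and $\gamma>0$, we construct $\ell$-uniform hypergraphs on $n$ vertices with $n^{\ell-1-\gamma}$ induced matchings of size $\Omega(n)$. The exponent $\ell-1$ cannot be increased (Theorem 1).
- For $R\ge3$, $\gamma>0$, and a sufficiently small constant fraction of spare storage, every deterministic algorithm has ratio $\Omega(\min\{r,\tau,S^{R-1-\gamma}\})$ (Theorem 2). For any constant $\beta$ and $R\ge C_0\beta^2$, the same holds with exponent $R/(C_0\beta^4)$, where $C_0$ is an absolute constant (Theorem 3).
- For any constant $\beta$, with free hits and sufficiently large polylogarithmic $R$, every randomized algorithm has ratio $\Omega(\min\{\tau,S^{1-\gamma}\})$ (Theorem 4).
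- For fixed $R\ge1$ and $\beta>1$, we give deterministic algorithms with ratio $O(\min\{r,\tau,S^{R-1}\})$ (Theorems 5 and 6). Thus Theorem 2 is tight up to a factor $O(S^\gamma)$, simultaneously in cache size, cost ratio, AoI limit and lookahead.

The lower bounds use no complexity assumption. The algorithms are not claimed to run in polynomial time.

## 2 Related Work

We review work on online caching with alternatives, and then the combinatorial work behind our proofs.

Offline scheduling of cache updates under AoI is studied in [5] without recommendation and in [1] with it. Similarity caching is studied in [6], including an adversarial version. In paging with request sets [7], [8], [9], a cache of size $k$ must hold one of the $\ell$ pages named by each request. With equal capacities, the deterministic ratio is at least $\binom{k+\ell}{\ell}-1$ [7] and at most $k$ times that [9]. Hwang [10] obtains a randomized ratio of $(k+1)\ln(2k\ell)$. Larger online caches are considered in [7], [8], and a cache of size $k\ell$ gives ratio $k\ell$ [7]. Error-correcting codes are used in [11] for a lower bound on a related server problem.

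Graphs that are unions of large induced matchings go back to Ruzsa and Szemerédi [12]. Fischer et al. [13] construct $n^{\Omega(1/\log\log n)}$ induced matchings of linear size. Alon, Moitra and Sudakov [14] construct nearly complete graphs, but with matchings of size $n^{1-o(1)}$, which a linear amount of spare storage would absorb. We borrow the reduction of inner products modulo a period from [13], and the use of squared distances from [14]. Behnezhad and Ghafari [15] use ordered induced matchings to bound the work of a dynamic matching algorithm, and such matchings play a similar role in our upper bound.

Our additional ingredient comes from probability theory. Simons [16] observed that the marginals of three random variables need not determine the mean of their sum. Puccetti et al. [17] show that the sum can even equal different constants, and we use their discrete example. We also use PCPs of proximity [18], the continuous-time device for task systems [19], a weighted form of the sunflower kernel for hitting sets [20], and the decoding of Reed–Muller codes along lines [21].

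The works closest to ours are [7] and [9]. The lower bound in [7] uses $k+\ell$ pages, so it disappears with $\ell$ spare cache positions. We are not aware of an earlier polynomial lower bound for unit-size contents, request sets of constant size, and linear spare storage. Nor are we aware of an earlier construction of the hypergraphs in Theorem 1.

## 3 System Scenario and Problem Formulation

### 3.1 System Scenario

There is a finite set $\mathcal I$ of contents of unit size. Content $i$ has a set $\mathcal R_i\subseteq\mathcal I\setminus\{i\}$ of at most $R$ related contents. We write $\mathcal N_i=\{i\}\cup\mathcal R_i$.

Time is slotted, and the cache is initially empty. In slot $t$ the cache is first updated, and then $h_{ti}$ requests for each content $i$ are served. A copy has AoI zero in the slot of its download, and its AoI grows by one per slot. A copy with AoI above $A\in\{0,1,\dots,\infty\}$ is obsolete. Absent and obsolete contents are treated as having infinite AoI.

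### 3.2 Cost Model

Let $0\le c_b<c_s$ be the costs of delivery from the cache and from the server. A download to the cache costs $c_s-c_b$. A request for $i$ in slot $t$ has a cost in $[c_b,c_s]$. This cost depends only on $t$, $i$ and the AoIs of the contents in $\mathcal N_i$, and it is nondecreasing in each of these AoIs.

In [1], a request for a cached content of AoI $a$ costs $c_bf_{tia}$. Otherwise it costs
$$c_b+(c_s-c_b)\prod_{(j,a)}(1-p_{ija}),$$
where the product is over a recommendation set of bounded size and $p_{ija}$ is an acceptance probability. These costs fit our model if $f_{tia}\ge1$ is nondecreasing in $a$, $p_{ija}$ is nonincreasing in $a$, and each request may be served in the cheapest available way.

An instance is *plain* if a request for $i$ costs $c_b$ when the cache has a non-obsolete member of $\mathcal N_i$, and $c_s$ otherwise. This is the model of [1] with $f_{tia}=1$, with $p_{ija}=1$ for $j\in\mathcal R_i$, and with a single recommendation. All our lower bounds use plain instances.

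### 3.3 Problem Formulation

An online algorithm has capacity $\beta S$, where $\beta\ge1$. When it updates the cache in slot $t$, it knows the demands and costs up to slot $t+W$. The backhaul capacity is at least $\beta S$ and hence never binds.

Let OPT be the least cost of an offline schedule with capacity $S$. An algorithm is $\rho$-competitive if its cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant that is independent of the demands and the horizon. For randomized algorithms we use expected cost, with demands independent of the random choices. Put
$$r=c_s/c_b,\qquad \tau=1+\lfloor A/(W+1)\rfloor .$$
Both may be infinite. Denote by $\rho^*$ the infimum of the ratios that a deterministic algorithm can guarantee on all instances with given $S,\beta,R,A,W$ and $r$. Logarithms are to base two.

## 4 Lower Bound Analysis

We first reduce the online problem to a static object, called a trap. We then construct induced matchings and turn them into traps.

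### 4.1 Traps

Let $\eta<1$. An *$(S,B,R,\eta)$-trap* is a random subset $O$ of a finite set $U$ with two properties:

- Always $|O|\le S$.
- For every $Y\subseteq U$ with $|Y|\le B$, there is a set $E\subseteq U\setminus Y$ with $|E|\le R$ and $\Pr[O\cap E=\emptyset]\le\eta$.

**Lemma 1.** *If there is an $(S,\beta S+mR,R,\eta)$-trap for an integer $m\ge1$, then*
$$\frac1{\rho^*}\le\frac1r+\frac{S}{m\tau}+\eta .$$

*Proof.* Call $E\subseteq U$ admissible if $|E|\le R$ and $\Pr[O\cap E=\emptyset]\le\eta$. Admissible sets are nonempty. The contents are the elements of $U$, which have no related contents, and one content $i_E$ with $\mathcal R_{i_E}=E$ for each admissible $E$.

Requests occur only in slots $1,\ 1+(W+1),\ 1+2(W+1),\dots$, called rounds. The cache of a deterministic algorithm in one round does not depend on the requests of later rounds. We may therefore choose the requests of each round from the cache of the preceding round, taken to be empty for the first round.

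Form $Y\subseteq U$ from that cache by replacing each $i_E$ with one element of $E$. Apply the trap $m$ times, each time adding the set obtained to $Y$. This gives disjoint admissible sets $E_1,\dots,E_m$. The sets $\{i_{E_j}\}\cup E_j$ are disjoint from one another and from that cache. Request each $i_{E_j}$ once.

Each request is either served by the server, or served by the cache after a separate download made since the preceding round. Either way it accounts for cost $c_s$. Hence $K$ rounds cost at least $Kmc_s$.

Offline, draw $O$ and download it in rounds $1,\tau+1,2\tau+1,\dots$. Its copies are not obsolete in any round, since $(\tau-1)(W+1)\le A$. The requests do not depend on $O$, so taking expectations gives
$$\mathrm{OPT}\le Kmc_b+c_s\bigl(Km\eta+S(1+K/\tau)\bigr).$$
Divide by $Kmc_s$ and let $K\to\infty$. ∎

### 4.2 Induced Matchings

The following example from [17] splits a bit into three integers. Let $\Pr[Z=k]=2^{-k-1}$ for $k\ge0$.

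- The bit $0$ is split as $(2^Z,\ 2^Z,\ -2^{Z+1})$.
- The bit $1$ is split as $(2^{Z+1},\ 1,\ -2^{Z+1})$ or $(1,\ 2^{Z+1},\ -2^{Z+1})$, according to a fair coin.

The three parts always sum to the bit. For either bit, each of the first two parts has the law of $2^Z$, and the third has the law of $-2^{Z+1}$. Thus no single part reveals the bit, and each part has entropy $\mathbb E[Z+1]=2$. Because the sum is exact over the integers, we can later use a period that grows with the dimension at no extra cost in entropy.

Fix $\ell\ge3$ and a power of two $M\ge2$. For an integer $d$, let $\Lambda$ be the set of $(\ell-1)\times d$ matrices with entries in $\{0,\dots,M-1\}$. Inner products and norms of matrices are entrywise Euclidean. Put
$$\Gamma=(8^{\ell-1}M)^d,\qquad Q=\ell(M^2+1),\qquad \delta=\frac1{4\ell Q}.$$

Call $u,v\in\Lambda$ *near* if $\|u-v\|^2<\ell d$. An integer matrix $w$ with $\|w\|^2<\ell d$ has $\|w\|_1<\ell d$. Since $\sum_w2^{-\|w\|_1}=3^{(\ell-1)d}$, there are at most $6^{\ell d}$ such matrices. So the fraction of $\Lambda$ that is near any given $u$ is at most
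$$6^{\ell d}M^{-(\ell-1)d}=\Gamma^{-\alpha},\qquad \alpha=\frac{(\ell-1)\log M-\ell\log6}{\log M+3(\ell-1)}.\tag{1}$$
Note that $\alpha\to\ell-1$ as $M\to\infty$.

**Lemma 2.** *For all large $d$, there are a set $\mathcal P$ of $n$ positions, with $\Gamma\le n\le2\ell Q\Gamma$, and subsets $V_u\subseteq\mathcal P$ for $u\in\Lambda$, such that:*

*(a) For every $u$ and every $B\subseteq\mathcal P$ with $|B|\le\delta n$, there is an $\ell$-element set $J\subseteq V_u\setminus B$ that is contained in $V_v$ only if $v$ is near $u$.*

*(b) A Boolean circuit of size $n\,d^{O(1)}$ computes the indicator vector of $V_u$ from $u$.*

*Proof.* We first split $u$ into $\ell$ random matrices, none of which reveals $u$. Let $u_1,\dots,u_{\ell-1}$ be the rows of $u$. Draw $x_0$ uniformly from $\{0,\dots,M-1\}^d$, and set $x_s=(x_0+u_s)\bmod M$ for $1\le s\le\ell-1$. Each $x_s$ is uniform.

Let $X_0$ be the matrix with every row equal to $-x_0$. For $s\ge1$, let $X_s$ have row $s$ equal to $x_s$ and all other rows zero. Then
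$$u=X_0+\dots+X_{\ell-1}+M\kappa,$$
where $\kappa$ is the zero-one matrix of carries. Split the entries of $\kappa$ independently as above, so that $\kappa=G_0+G_1+G_2$. Put $G_s=0$ for $s\ge3$, and $\xi_s=X_s+MG_s$. Then
$$\xi_0+\dots+\xi_{\ell-1}=u.\tag{2}$$

Given $x_0$, the law of $G_s$ is a product law that depends on neither $x_0$ nor $u$. Thus $G_s$ is independent of $X_s$, and the law $\mu_s$ of $\xi_s$ does not depend on $u$.

Call $\xi$ *typical* for $s$ if $\mu_s(\xi)\ge1/\Gamma$. For $s\ge3$, $\xi_s$ is always typical. For $s\le2$, we have $\mu_s(\xi_s)\ge M^{-d}2^{-\Sigma}$, where $\Sigma$ is a sum of $(\ell-1)d$ independent copies of $Z+1$. By the law of large numbers, $\Sigma\le3(\ell-1)d$ with probability tending to one. Hence, for large $d$, all of $\xi_0,\dots,\xi_{\ell-1}$ are typical with probability greater than $1/2$.

The positions are the tuples $(s,\xi,j,b)$ in which $0\le s<\ell$, $\xi$ is typical for $s$, $1\le j\le\lceil\Gamma\mu_s(\xi)\rceil$, and $b\in\mathbb Z_Q$. For each $s$, the number of pairs $(\xi,j)$ lies between $\Gamma/2$ and $2\Gamma$. This gives the bounds on $n$. Define
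$$F_0(\xi,v)=2\langle\xi,v\rangle-\|v\|^2,\qquad F_s(\xi,v)=2\langle\xi,v\rangle\quad(s\ge1).$$
Let $V_v$ consist of the positions with $b=\lfloor F_s(\xi,v)/d\rfloor\bmod Q$.

To prove (a), split $u$ at random. If all parts are typical, choose for each $s$ the position $(s,\xi_s,j,b)\in V_u$ with a uniform index $j$. Any given position is chosen with probability at most $1/\Gamma$. So a position of $B$ is chosen with probability at most $\delta n/\Gamma\le1/2$. Therefore some outcome gives an $\ell$-element set $J\subseteq V_u\setminus B$.

Suppose $J\subseteq V_v$. Then each difference $F_s(\xi_s,u)-F_s(\xi_s,v)$ is at distance less than $d$ from a multiple of $Qd$. By (2), these differences sum to
$$\|u\|^2-2\langle u,v\rangle+\|v\|^2=\|u-v\|^2 .$$
So $\|u-v\|^2$ is at distance less than $\ell d$ from a multiple of $Qd$. Since $0\le\|u-v\|^2<\ell M^2d=(Q-\ell)d$, that multiple is zero. Hence $v$ is near $u$.

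For (b), an entry of $G_s$ exceeds $2\Gamma$ in absolute value with probability less than $1/\Gamma$. The entries of a typical matrix therefore have $O(d)$ bits. Membership of each position in $V_u$ can then be decided with $d^{O(1)}$ gates. ∎

A matching in a hypergraph is *induced* if its vertex set contains no other edge.

**Theorem 1.** *For every $\ell\ge3$ and $\gamma>0$, there is $c>0$ with the following property. For infinitely many $n$, some $\ell$-uniform hypergraph on $n$ vertices is the edge-disjoint union of at least $n^{\ell-1-\gamma}$ induced matchings, each with at least $cn$ edges.*

*Proof.* Choose $M$ with $\alpha>\ell-1-\gamma$. By (1), a maximal subset of $\Lambda$ with no two distinct members near has at least $\Gamma^\alpha$ members. For large $d$, this is at least $n^{\ell-1-\gamma}$.

For each member $u$, apply Lemma 2(a) repeatedly, with $B$ the union of the sets found so far. This gives a matching of at least $\delta n/\ell$ edges inside $V_u$. No edge found for another member lies inside $V_u$, so the matchings are induced and edge-disjoint. ∎

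There are fewer than $n^\ell$ possible edges, so the exponent $\ell-1$ cannot be increased.

### 4.3 Elusive Words

Lemma 2 applies only to caches that resemble one of the sets $V_u$. We now use local tests to handle every other cache.

A random word $y\in\{0,1\}^n$ is *$(n,\varepsilon,\ell,\eta)$-elusive* if the following holds. For every $z\in\{0,1,*\}^n$ with at most $\varepsilon n$ stars, there is a set $J$ of at most $\ell$ unstarred positions with $\Pr[y_J=z_J]\le\eta$.

**Fact** (short PCPs of proximity [18]). *For all $\delta',\zeta>0$, there are $q$ and $\sigma>0$ with the following property. For every Boolean circuit of sufficiently large size $m$, inputs included, there is a list of at most $m^{1+\zeta}$ tests. Each test is a Boolean function of at most $q$ bits of the input and of an auxiliary string $\pi$. An accepted input passes all tests for some $\pi$. An input that differs from every accepted input in more than a fraction $\delta'$ of its bits fails at least a fraction $\sigma$ of the tests, for every $\pi$.*

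**Lemma 3.** *For every $\ell\ge3$ and $\gamma>0$, there is $\varepsilon>0$ such that an $(S,\varepsilon,\ell,S^{-(\ell-1-\gamma)})$-elusive word exists for all large $S$.*

*Proof.* Choose $M$ and $\zeta\in(0,1)$ with $\alpha/(1+2\zeta)>\ell-1-\gamma$, and apply Lemma 2.

Consider the circuit that accepts $(x,u)$ exactly when $x$ is the indicator vector of $V_u$. For large $d$, it has at most $2n$ inputs, and its size is $n\,d^{O(1)}=n^{1+o(1)}$. Apply the Fact with $\delta'=\delta/4$. After repeating the list if necessary, the number $K$ of tests satisfies $n\le K\le n^{1+2\zeta}$.

For $u\in\Lambda$, take the accepted input $(x,u)$ and a string $\pi$ with which it passes all tests. Define a word $y(u)$ with two kinds of entries.

- Each test has a private block. It holds copies of the bits that the test reads, and the gate values of a fixed circuit of fan-in two that evaluates the test. A block has at most $q'$ entries, where $q'$ depends only on $q$.
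- Each bit $x_p$, for $p\in\mathcal P$, has $\lceil K/n\rceil$ further copies, called free copies.

The length of the word is $n'\le(q'+2)K$. Every $y(u)$ obeys three rules: two copies of the same bit are equal, each gate value agrees with its inputs, and each test outputs one. Every instance of a rule involves at most three entries.

Let $y=y(v)$ for a uniform $v\in\Lambda$, and put $\varepsilon'=\min\{\sigma,\delta\}/(2q'+4)$. We show that $y$ is $(n',\varepsilon',\ell,\Gamma^{-\alpha})$-elusive. Let $z$ have at most $\varepsilon'n'\le\min\{\sigma,\delta\}K/2$ stars. If some unstarred entries of $z$ violate a rule, they form a set $J$ with $\Pr[y_J=z_J]=0$.

Otherwise the unstarred copies define an input $(\tilde x,\tilde u)$ and a string $\tilde\pi$, where bits without an unstarred copy are set to zero. Every test whose block has no star is passed, so at most $\sigma K/2$ tests fail. By the Fact, there is $u$ such that $\tilde x$ differs from the indicator vector of $V_u$ in at most $\delta n/2$ positions. In addition, at most $\delta n/2$ positions have all their free copies starred.

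Let $B$ be the union of these two sets of positions, and take the set given by Lemma 2(a). Choose an unstarred free copy of each of its $\ell$ positions. The word $z$ equals one on these copies. The word $y(v)$ does so only if $v$ is near $u$, which by (1) has probability at most $\Gamma^{-\alpha}$.

It remains to adjust the length. We have $n'\le C\Gamma^{1+2\zeta}$, with $C$ independent of $d$. Given $S$, take the largest $d$ with $C\Gamma^{1+2\zeta}\le S$. Since $\Gamma$ grows by a constant factor when $d$ grows by one,
$$\Gamma^{-\alpha}=O\bigl(S^{-\alpha/(1+2\zeta)}\bigr),$$
which is at most $S^{-(\ell-1-\gamma)}$ for large $S$. Repeat $y$ exactly $\lfloor S/n'\rfloor$ times and pad with zeros to length $S$. If there are at most $\varepsilon'S/2$ stars, some repetition has at most $\varepsilon'n'$ of them. So $\varepsilon=\varepsilon'/2$ suffices. ∎

### 4.4 A Small Fraction of Spare Storage

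**Theorem 2.** *For every $R\ge3$ and $\gamma\in(0,1)$, there are $\varepsilon_0,C>0$ such that, for all large $S$, all $\beta\in[1,1+\varepsilon_0]$, and all $A$, $W$ and $r$,*
$$\frac1{\rho^*}\le\frac1r+\frac C\tau+S^{-(R-1-\gamma)}.$$

*Proof.* Take $y$ and $\varepsilon$ from Lemma 3 with $\ell=R$. Let $U=\{1,\dots,S\}\times\{0,1\}$ and $O=\{(p,y_p):1\le p\le S\}$. Consider $Y\subseteq U$ with $|Y|\le(1+\varepsilon)S$.

If $Y$ contains neither $(p,0)$ nor $(p,1)$ for some $p$, take these two elements as $E$. The set $O$ always meets $E$.

Otherwise, let $z_p=*$ if $Y$ contains both elements, and let $z_p$ be the unique bit present if not. There are at most $\varepsilon S$ stars. Take $J$ from elusiveness, and put $E=\{(p,1-z_p):p\in J\}$. Then $E$ avoids $Y$, and $O$ avoids $E$ exactly when $y_J=z_J$.

Thus $O$ is an $(S,(1+\varepsilon)S,R,S^{-(R-1-\gamma)})$-trap. Apply Lemma 1 with $\varepsilon_0=\varepsilon/2$ and $m=\lfloor\varepsilon S/(2R)\rfloor$. ∎

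### 4.5 Any Constant Factor of Spare Storage

A cache of capacity $2S$ holds all of $U$ in the preceding proof. For larger caches, we replace single bits with checksums.

**Lemma 4.** *Suppose an $(n,\varepsilon,\ell,\eta)$-elusive word exists, and let $k\ge1$ be an integer with $(k+1)\eta<1$. Then there is an $\bigl(n^k,\ \varepsilon\sqrt k\,n^k,\ (k+1)\ell,\ (k+1)\eta\bigr)$-trap.*

*Proof.* Let $U=\{1,\dots,n\}^k\times\mathbb Z_{k+1}$. For each tuple $x$, let $O$ contain the element $\bigl(x,\sum_{s=1}^ks\,y_{x_s}\bigr)$.

Let $|Y|\le\varepsilon\sqrt k\,n^k$, and put $Y_x=\{a:(x,a)\in Y\}$. Call $s\in\{1,\dots,k\}$ ambiguous at $x$ if $Y_x$ contains both $a$ and $a+s$ for some $a$. The number of such $s$ is at most $\min\{k,|Y_x|^2\}\le\sqrt k\,|Y_x|$. Hence at most a fraction $\varepsilon$ of all pairs $(x,s)$ are ambiguous.

By averaging, we can fix $s$ and all coordinates other than the $s$-th so that the following holds. Writing $x(p)$ for the tuple with $s$-th coordinate $p$, the index $s$ is ambiguous at $x(p)$ for at most $\varepsilon n$ values of $p$.

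For each $a\in\mathbb Z_{k+1}$, define a word $z^a$ with stars at these values of $p$. At any other $p$, choose the bit $z^a_p$ so that $a+s(1-z^a_p)\notin Y_{x(p)}$. Let $J_a$ be the set that elusiveness gives for $z^a$, and put
$$E=\bigl\{\bigl(x(p),\,a+s(1-z^a_p)\bigr):a\in\mathbb Z_{k+1},\ p\in J_a\bigr\}.$$
This set avoids $Y$ and has at most $(k+1)\ell$ elements.

For a given $y$, let $a$ be the contribution of the fixed coordinates to the checksum. If $y_p\ne z^a_p$ for some $p\in J_a$, then $O$ meets $E$. A union bound over $a$ gives $\Pr[O\cap E=\emptyset]\le(k+1)\eta$. ∎

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every $\beta\ge1$ and $R\ge C_0\beta^2$, for all large $S$, and for all $A$, $W$ and $r$,*
$$\frac1{\rho^*}\le\frac1r+\frac{2R}\tau+S^{-R/(C_0\beta^4)}.$$

*Proof.* Lemma 3 with $\ell=3$ and $\gamma=1$ gives an $(n_0,2\varepsilon,3,1/n_0)$-elusive word for all large $n_0$. Here $\varepsilon$ is an absolute constant.

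Concatenate $2h$ independent copies of this word. If at most a fraction $\varepsilon$ of the entries are starred, then at least $h$ copies have at most $2\varepsilon n_0$ stars each. Taking the union of the sets $J$ of $h$ such copies shows that the concatenation is $(2hn_0,\varepsilon,3h,n_0^{-h})$-elusive.

Put $k=\lceil(4\beta/\varepsilon)^2\rceil$ and $h=\lfloor R/(3k+3)\rfloor$. If $C_0$ is large enough, then $h\ge1$ and $h/k>R/(C_0\beta^4)$. Take the largest $n_0$ with $(2hn_0)^k\le S$. For large $S$, we have $(2hn_0)^k\ge S/2$.

Lemma 4 now gives an $(S,2\beta S,R,\eta)$-trap with $\eta=(k+1)n_0^{-h}=O(S^{-h/k})$. Apply Lemma 1 with $m=\lfloor S/R\rfloor$. ∎

### 4.6 Randomized Algorithms

The requests in Lemma 1 depend on the cache of the algorithm. With more related contents, they can be chosen without seeing it.

**Theorem 4.** *Let $c_b=0$, and fix $\beta\ge1$ and $\gamma\in(0,1)$. For all large $S$ and all $R\ge4(\log S)^{4/\gamma}$, every randomized algorithm has competitive ratio at least $\min\{\tau,S^{1-\gamma}\}/32$.*

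*Proof.* Scale costs so that $c_s=1$. Take a prime $q$ between $(\log S)^{2/\gamma}$ and twice that value. Put
$$k=\lfloor\log S/\log q\rfloor,\qquad b=\lceil33\beta\rceil,\qquad d=\lfloor(q-1)/(2b)\rfloor .$$
The polynomial functions of degree at most $d$ on $\mathbb F_q^k$ form a space of dimension $D=\binom{d+k}k$. Since $k\le q^{\gamma/2}$, for large $S$ we have
$$D\ge(d/k)^k\ge(S/q)^{1-2\gamma/3}\ge S^{1-\gamma}.$$
Fix points $z_1,\dots,z_D$ at which a uniform polynomial $P$ from this space takes independent uniform values.

Let $U$ consist of $\lfloor S/q^k\rfloor$ copies of $\mathbb F_q^k\times\mathbb F_q$. The contents are the elements of $U$ and, for each nonempty $E\subseteq U$ with $|E|\le q^2$, a group of $\lceil(\beta+1)S\rceil$ contents whose related set is $E$. To *request $E$* means to request every content of its group once. This costs at least $S$ unless the cache meets $E$.

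Use rounds as in Lemma 1. A phase has $\min\{\tau,D\}$ rounds and its own independent $P$. In round $j$ of a phase, consider the lines through $z_j$ in all copies, with $z_j$ removed. These punctured lines are disjoint, and their number $\lambda$ satisfies $S/4\le\lambda(q-1)\le S$.

Call a polynomial of degree at most $d$ on such a line *valid* if its value at $z_j$ is $P(z_j)$. For each line, request every set of elements of $U$ over that punctured line that meets the graphs of all valid polynomials. The requests of the round depend only on $j$ and $P(z_j)$. The graph of $P$, stored in every copy, serves the whole phase at cost at most $S$.

Now consider the online algorithm. If its cache contains no complete valid graph on some line, then the complement of the cache over that line is requested. So it either pays $S$ in the round, or holds a complete valid graph on every line.

Let $Y$ be its cache in the preceding round. At least $\lambda/2$ lines carry at most $2\beta S/\lambda\le8\beta(q-1)$ elements of $Y$. On such a line, call a polynomial of degree at most $d$ *close* if at least half of its graph is in $Y$. There are fewer than $b$ close polynomials, because $b$ of them would cover at least
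$$b(q-1)/2-b^2d/2\ge b(q-1)/4>8\beta(q-1)$$
elements of $Y$.

The value $P(z_j)$ is uniform and independent of $Y$. With probability at least $1-b/q\ge1/2$, no close polynomial is valid, and completing a valid graph on the line takes at least $(q-1)/2$ downloads. These lower bounds on downloads sum to at most $S$, so their sum is a lower bound on the cost of the round in either case. Hence the expected cost of a round is at least $\lambda(q-1)/8\ge S/32$. Repeating phases makes the additive constant negligible. ∎

## 5 Block Algorithm

When copies expire quickly, little is lost by forgetting the past. The block algorithm (BA) divides time into blocks of $W+1$ slots. At the start of a block, it knows all demands of that block. It empties the cache and follows an optimal schedule of capacity $S$ for the block.

**Theorem 5.** *For every $\beta\ge1$, we have $\rho^*\le\min\{r,\tau+1\}$.*

*Proof.* Never caching is $r$-competitive.

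In each block, BA could download the non-obsolete contents that OPT holds in the first slot, and then imitate OPT. Its copies would be at least as fresh as those of OPT, so its requests would cost no more. Each download of OPT would be repeated at no more than $\lceil A/(W+1)\rceil\le\tau$ later block starts. Hence BA is $(\tau+1)$-competitive. ∎

## 6 Algorithm Design

We now give a stage algorithm (SA) whose ratio does not depend on $r$, $A$ or the number of contents. It uses no lookahead. Fix $R\ge1$ and $\varepsilon\in(0,1]$, and let $\beta\ge1+\varepsilon$. Constants in this section depend only on $R$ and $\varepsilon$.

### 6.1 Continuous-Time Relaxation

Subtract $c_b$ from the cost of every request, and divide all costs by $c_s-c_b$. A download now costs one. A competitive ratio of at least one for these costs also holds for the original costs.

Following [19], view each slot as a time interval of length one, in which the algorithm may change its cache finitely often. Service cost accrues at a rate equal to the cost of serving the whole demand of the slot from the current cache. A copy downloaded during a slot has AoI zero until the slot ends. OPT still makes its changes at the starts of slots.

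Such an algorithm yields a slotted algorithm of no greater cost. Simulate the slot, and select a visited cache state of least service rate. Hold the contents of that state, downloading those that the simulation has downloaded since the state selected for the preceding slot. By induction, the real copies are at least as fresh as the simulated ones. So neither the service cost nor the number of downloads increases.

### 6.2 Stages and Epochs

SA works in *stages*, which are grouped into *epochs*. It evicts nothing within a stage, and obsolete copies formally stay in its cache.

The *trace* of $i$ is the set of members of $\mathcal N_i$ that are not in the cache. For each pair $(i,E)$, SA records the service cost paid for $i$ while the trace of $i$ was $E$. For a set $H$ of contents, let $\operatorname{miss}(H)$ be the total cost recorded in the current epoch for pairs with $E\cap H=\emptyset$. Put $\Delta=\varepsilon S/(2R+2)$.

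**Algorithm 1** (one stage of SA)

1. Find $H$ with $|H|\le(1+\varepsilon/2)S$ and $\operatorname{miss}(H)\le\varepsilon S/2$. If there is none, start a new epoch, erase the records, and take $H=\emptyset$.
2. Empty the cache and download $H$. Give every content a counter with value zero.
3. Increase the counter of $j$ at the total service rate of the contents $i$ with $j\in\mathcal N_i$. When it reaches one, download a fresh copy of $j$ and reset the counter.
4. End the stage when its service cost reaches $\Delta$.

Step 3 makes at most $(R+1)\Delta=\varepsilon S/2$ downloads in a stage. Hence the cache never exceeds $(1+\varepsilon)S$, and a stage costs at most $3S$.

**Lemma 5.** *OPT pays more than $\varepsilon S/2$ in every completed epoch.*

*Proof.* Let $H^*$ be the set of contents that OPT holds at some moment of the epoch. Let $D^*$ be its number of downloads in the epoch after the first moment, and let $G^*$ be its service cost in the epoch. Then $|H^*|\le S+D^*$. We show that $\operatorname{miss}(H^*)\le G^*+D^*$.

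Consider a moment when the trace of $i$ avoids $H^*$. Every member of $\mathcal N_i$ held by OPT is then held by SA as well. If all these copies of SA are at least as recent as those of OPT, then by monotonicity SA pays for $i$ at no higher rate than OPT.

Otherwise OPT has a copy of some $j\in\mathcal N_i$ from a later slot than the copy of SA. Since the copy of SA dates from the current stage, this download of OPT is counted in $D^*$. Charge the service cost of $i$ to that download. Every such charge also increases the counter of $j$. The charges stop for good when that counter reaches one or the stage ends. Thus each download is charged at most one.

If $D^*+G^*\le\varepsilon S/2$, then $H^*$ would satisfy Step 1, and the epoch would not have ended. ∎

### 6.3 The Number of Stages

**Lemma 6.** *An epoch has $O(S^{R-1})$ stages.*

*Proof.* Number the stages $1,\dots,m$. Let $H_k$ be the set chosen in stage $k$, and let the *weight* $w_k(i,E)$ be the cost recorded in that stage. The algorithm ensures the following.

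1. The total weight of each stage $k<m$ is $\Delta$.
2. If $w_k(i,E)>0$, then $E\cap H_k=\emptyset$.
3. In one stage, the traces that contain a given content have total weight at most one.
4. We have $|H_k|\le2S$, and the weight from stages before $k$ on traces avoiding $H_k$ is at most $S$.

Property 3 holds because a content leaves all traces when its counter first reaches one. Note also that $S/\Delta$ is a constant.

We first remove the requested content from each trace. Put $D_1=2S/\Delta$. In stage $k$, discard the weight of every pair $(i,E)$ with $i\in E$ whose weight over earlier stages is at least $D_1$. By Properties 2 and 4, at most $S/D_1=\Delta/2$ pairs of positive weight are discarded. By Property 3, each has weight at most one in this stage. So every stage $k<m$ retains weight at least $\Delta/2$. Moreover, a pair with $i\in E$ retains at most $D_1+1$ over the whole epoch.

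Move the retained weight of $(i,E)$ to the set $F=E\setminus\{i\}$, which has at most $R$ elements. If $F$ avoids $H_k$, then either $E$ avoids $H_k$ or $i\in E\cap H_k$. Hence the retained weight from stages before $k$ on sets avoiding $H_k$ is at most
$$S+2S\cdot2^R(D_1+1)=:D_2S.\tag{3}$$

We now apply a sunflower argument. Put $D_3=2^{R+2}D_2S/\Delta$, and define
$$\theta_R=D_3,\qquad\theta_a=2S(\theta_{a+1}+1)+D_3\quad(1\le a<R).$$
The numbers $D_1,D_2,D_3$ are constants, so $\theta_1=O(S^{R-1})$.

Go through the stages in order, and accept part of the retained weight as follows. For a nonempty set $X$ with $|X|\le R$, let $\deg X$ be the weight accepted so far on sets containing $X$. Call $X$ *heavy* if $\deg X\ge\theta_{|X|}$. In each stage, accept the weight of those sets that have no heavy subset at the start of the stage. By Property 3, we always have $\deg X\le\theta_{|X|}+1$.

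Suppose $X$ is heavy at the start of stage $k$ and avoids $H_k$. If $|X|<R$, the accepted weight on sets that contain $X$ and meet $H_k$ is at most
$$\sum_{j\in H_k}\deg(X\cup\{j\})\le2S(\theta_{|X|+1}+1).$$
If $|X|=R$, that weight is zero. In both cases, accepted weight at least $D_3$ lies on sets that contain $X$ and avoid $H_k$.

Each weighted set has at most $2^R$ subsets. By (3), there are therefore at most $2^RD_2S/D_3=\Delta/4$ heavy sets that avoid $H_k$. By Property 2, only these can block weight in stage $k$. By Property 3, each blocks at most one unit. Thus every stage $k<m$ has accepted weight at least $\Delta/4$.

At the start of stage $m$, split the accepted weight according to whether its set meets $H_m$. This gives
$$(m-1)\frac\Delta4\le D_2S+\sum_{j\in H_m}\deg\{j\}\le D_2S+2S(\theta_1+1)=O(S^R).$$
Since $\Delta=\Omega(S)$, the lemma follows. ∎

### 6.4 Algorithm Summary

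**Theorem 6.** *For every $R\ge1$ and $\varepsilon\in(0,1]$, there is $C$ such that SA is $CS^{R-1}$-competitive whenever $\beta\ge1+\varepsilon$.*

*Proof.* A stage costs at most $3S$, so by Lemma 6 an epoch costs $O(S^R)$. By Lemma 5, OPT pays more than $\varepsilon S/2$ in every epoch except possibly the last. The last epoch contributes an additive constant. ∎

## 7 Performance Results

Theorems 2, 5 and 6 together give the following result for the model of Section 3.

**Corollary.** *Fix $R\ge3$ and $\gamma\in(0,1)$. For every fixed $\beta>1$ that is sufficiently close to one, there are $c,C>0$ such that, for all large $S$ and all $A$, $W$ and $r$,*
$$c\min\{r,\tau,S^{R-1-\gamma}\}\ \le\ \rho^*\ \le\ C\min\{r,\tau,S^{R-1}\}.$$

*Impact of $R$.* With $R=1$, any constant fraction of spare storage gives a constant ratio. With $R\ge3$, free hits and no AoI limit, the exponent of $S$ in $\rho^*$ tends to $R-1$ as $\beta$ decreases to one. In the same setting, for every fixed $\beta>1$ and large $R$, Theorems 3 and 6 give $\rho^*=S^{\Theta(R)}$.

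*Impact of $A$ and $W$.* Under the assumptions of the corollary, BA is within a constant factor of the best deterministic algorithm whenever $\tau\le\min\{r,S^{R-1-\gamma}\}$. In that range, a constant ratio is attainable if and only if $A=O(W+1)$.

*Impact of $r$.* Fix $W$ and a finite $r$, and let $R$ and $\beta$ be as in Theorem 2 or Theorem 3. As $S$ and $A$ tend to infinity, $\rho^*$ tends to exactly $r$. In this limit, no deterministic algorithm has a better worst-case guarantee than using no cache.

## 8 Conclusions

We have studied online caching with recommendation and AoI for unit-size contents, monotone costs and a backhaul that does not bind. For $R\ge3$ and a sufficiently small constant fraction of spare storage, we have determined the deterministic competitive ratio up to a factor $O(S^\gamma)$. For sufficiently large constant $R$, a polynomial lower bound survives any fixed enlargement of the cache, until it is capped by the cost ratio or by expiry and lookahead.

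The lower bounds are asymptotic, and their constants are large. We have not determined the exact exponent for a given $\beta$, the deterministic ratio for $R=2$, or the randomized ratio for constant $R$. Our construction does not reach $R=2$, because it splits each carry bit into three parts.
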